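\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ez}{\mathbf{e}_z}

\begin{document}

\title{Minimum Pulse Energy for Bloch Equations with Relaxation and Field Inhomogeneity\\ in the Limit of Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the least energy of a pulse, of free duration and amplitude, that tips an inhomogeneous ensemble of relaxing spins from equilibrium to a common direction with small error $\epsilon$. For resonance offsets in $[-B,B]$ and a uniform rf field, this energy is of order $B\ln(1/\epsilon)+1/(T_2\epsilon)$, for all $B$ and all $T_2\le 2T_1$. We find its exact leading term when either contribution dominates, and for every $B$ when $T_1=T_2$. In particular, bandwidths much smaller than $1/[T_2\epsilon\ln(1/\epsilon)]$ cost nothing to leading order. In contrast, when $T_2\le T_1$ a fixed spread of the rf amplitude raises the relaxation term by a factor of order at least $\ln^2(1/\epsilon)$. For spreads up to $\pm50\%$, this order is attained for inversion at every bandwidth, and for other flip angles when $B\le1/(T_2\sqrt\epsilon)$. For resonant inversion at all rf amplitudes above a threshold, with $T_1=T_2$, adiabatic passage with a tangential sweep is asymptotically optimal among all pulses.
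\end{abstract}

\maketitle

Optimal control has produced exact limits on the performance of Nuclear Magnetic Resonance experiments in which relaxation competes with the applied field \cite{Khaneja}. For one resonant spin with only transverse relaxation, Stefanatos \cite{Stefanatos} found the minimum energy $\pi/2$ and $\pi$ pulses in closed form, and named longitudinal relaxation and field inhomogeneity as the effects that remained to be included. Amplitude bounds \cite{StefanatosLi} and longitudinal relaxation \cite{Bonnard} were then studied for a single spin. For inhomogeneous ensembles without relaxation, there are controllability theorems \cite{LiKhaneja}, energy formulas from inverse scattering \cite{Epstein,Magland}, optimal composite pulses \cite{Low}, and optimal pulses of low robustness order \cite{VanDamme}. When relaxation and field inhomogeneity act together, the optimizations known to us are numerical \cite{Gershenzon,Skinner} or perturbative at a fixed order \cite{Lu}. Here we treat this combined problem for small error. We prove lower bounds on the energy that hold for every pulse, and we give pulses that match them in the regimes specified below.

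We write the Bloch equations in the rotating frame, with unit equilibrium magnetization, as
\begin{equation}\label{bloch}
\dot m=-(R_2+i\Delta)m+\kappa\omega z,\qquad \dot z=R_1(1-z)-\kappa\,\re(\bar\omega m).
\end{equation}
Here $m=M_x+iM_y$ and $z=M_z$ are the components of the magnetization $\bM$, $\omega(t)$ is the complex rf field, $\Delta$ is the resonance offset and $\kappa$ is the local scale of the rf field. The rates $R_j=1/T_j$ satisfy $R_2>0$ and the physical condition $0\le R_1\le2R_2$. A pulse is any $\omega\in L^2[0,T]$, with $T$ finite but free, and its energy is $E=\int_0^T|\omega|^2dt/2$. All spins start from $\ez=(0,0,1)$. For negative times we set $\omega=0$ and $\bM=\ez$. We fix a flip angle $0<\theta\le\pi$ and define the error of a spin by
\[
p=\frac{1-\bn\cdot\bM(T)}{2},\qquad \bn=(\sin\theta,0,\cos\theta).
\]
The phase of the final magnetization is thus prescribed too. What is the infimum $E_{\min}$ of the energy over the pulses that achieve $p\le\epsilon$ for all $|\Delta|\le B$ and $|\kappa-1|\le\delta$?

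Put $L=\ln(1/\epsilon)$, $c=\cos(\theta/2)$, $d=\sin(\theta/2)$ and
\begin{equation}\label{costs}
E_B=\frac{2d^2}{\pi}BL,\qquad E_R=\frac{1}{4\epsilon}\left(\int_{\cos\theta}^1\phi(z)\,dz\right)^2,\qquad \phi(z)=\sqrt{R_2-\frac{R_1z}{1+z}}.
\end{equation}
Since $R_2(1-z)/2\le\phi^2\le2R_2/(1+z)$, the energy $E_R$ is always of order $R_2/\epsilon$. The symbols $o(1)$ and $\sim$ refer to $\epsilon\to0$. Unless stated otherwise, estimates are uniform in all parameters except $\theta$, and $C$ denotes positive constants that depend only on $\theta$.

\medskip\noindent\textbf{Theorem 1} (offsets). \textit{Let $\delta=0$.}

\textit{(a) For all $B\ge0$ and $0\le R_1\le2R_2$,}
\begin{equation}\label{thm1a}
(1-o(1))\max(E_B,E_R)\le E_{\min}\le(1+o(1))\left[E_B+4(1-c)^2\frac{R_2}{\epsilon}\right].
\end{equation}
\textit{If $R_1=0$ and $\theta=\pi/2$ or $\pi$, the bracket can be replaced by $E_B+(24-16\sqrt2)E_R\le E_B+1.38E_R$.}

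\textit{(b) If $E_B/E_R\to0$, then $E_{\min}\sim E_R$. If $E_B/E_R\to\infty$, then $E_{\min}\sim E_B$.}

\textit{(c) If $R_1=R_2=R$, then, uniformly in $B$,}
\begin{equation}\label{thm1c}
E_{\min}\sim E_B+E_R=\frac{2B}{\pi}\sin^2\frac\theta2\,\ln\frac1\epsilon+\frac{2R}{\epsilon}\left(1-\cos\frac\theta2\right)^2.
\end{equation}

\medskip\noindent\textbf{Theorem 2} (offsets and rf spread). \textit{Let $R_1\le R_2$, $0<\delta\le1/2$ and $N=1+L/\ln(1/\delta)$. Let $\epsilon$ be small enough, depending only on $\theta$.}

\textit{(a) For all $B\ge0$, $E_{\min}\ge C^{-1}(BL+R_2N^2/\epsilon)$.}

\textit{(b) If $B\le R_2/\sqrt\epsilon$, then $E_{\min}\le CR_2N^2/\epsilon$.}

\textit{(c) If $\theta=\pi$, then $E_{\min}\le C(BL+R_2L^2/\epsilon)$ for all $B\ge0$. For fixed $\delta$ this is the exact order, by (a).}

\medskip\noindent\textbf{Theorem 3} (rf threshold). \textit{Let $R_1=R_2=R$, $\theta=\pi$ and $B=0$, and require $p\le\epsilon$ for every $\kappa\ge1$. Then the infimum of the energy is $(1+o(1))RL^2/(4\epsilon)$. The constant amplitude pulse (\ref{tan}) achieves this value.}

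\medskip
For $R_1=0$ we have $E_R=R_2/(4\epsilon)$ at $\theta=\pi/2$ and $E_R=R_2/\epsilon$ at $\theta=\pi$. These are the leading terms of the energies of Ref.~\cite{Stefanatos} with final radius $1-2\epsilon$. The pulses found there act in a time of order $\epsilon/R_2$, which by itself protects them only against offsets of order $R_2/\sqrt\epsilon$. By Theorem 1, the same energy suffices for any $B=o(R_2/(\epsilon L))$, and the order of this threshold is sharp. By Theorem 2, no fixed spread of rf amplitudes is free in this sense.

The proofs use the spinor $\psi=(\alpha,\beta)^T$ defined, for a complex parameter $s$, by
\begin{equation}\label{spinor}
\dot\psi=G\psi,\qquad G=\begin{pmatrix}0&-\kappa\bar\omega/2\\ \kappa\omega/2&-s\end{pmatrix},\qquad\psi(0)=(1,0)^T.
\end{equation}
This is the Zakharov--Shabat system. The use of a relaxation rate as its spectral parameter appears in Ref.~\cite{RourkeBush}. The final amplitudes along the target spinor $(c,d)^T$ and orthogonal to it are
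\[
f(s)=c\alpha(T)+d\beta(T),\qquad g(s)=d\alpha(T)-c\beta(T).
\]
They are entire functions. Since $d|\psi|^2/dt=-2(\re s)|\beta|^2$, the evolution is a contraction for $\re s\ge0$. There $|f|^2+|g|^2\le1$, with equality on the imaginary axis. For $s=i\Delta$, the quantities $m=2\bar\alpha\beta$ and $z=|\alpha|^2-|\beta|^2$ solve (\ref{bloch}) without relaxation. With relaxation, (\ref{bloch}) is equivalent to
\[
\dot\rho=G\rho+\rho G^*+\rho_{22}\,\mathrm{diag}(R_1,2R_2-R_1),\qquad \rho=\frac12\begin{pmatrix}1+z&\bar m\\ m&1-z\end{pmatrix},\qquad s=R_2+i\Delta.
\]
Expand the solution in powers of the last term, as in the quantum jump method \cite{Dalibard}. Every term is positive semidefinite, and the first is $\psi\psi^*$. Hence
\begin{equation}\label{sandwich}
\rho\ge\psi\psi^*,\qquad |g(R_2+i\Delta)|^2\le p\le1-|f(R_2+i\Delta)|^2.
\end{equation}
When $R_1=R_2=R$, the damping commutes with rotations, and variation of constants gives
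\begin{equation}\label{equal}
p=R\int_0^\infty e^{-Rt}|g_t(i\Delta)|^2dt,
\end{equation}
where $g_t$ is the function $g$ for the final segment $\omega|_{[T-t,T]}$ of the pulse.

We take $\kappa=1$ until the proof of Theorem 1 is complete, and we start with two lemmas. The first adapts the energy formula of inverse scattering \cite{Epstein,Magland} to a prescribed target. Let
\[
v=c^2\ln\frac{c^2}{|f|^2}+d^2\ln\frac{d^2}{|g|^2},
\]
where the first term is absent if $c=0$.

\medskip\noindent\textbf{Lemma 1.} \textit{For every pulse and every $\sigma\ge0$, we have $v(\sigma+ix)\ge0$ and $\pi^{-1}\int_{\mathbb R}v(\sigma+ix)\,dx\le E$.}

\smallskip\noindent\textit{Proof.} From $\ln x\ge1-1/x$ we get $v\ge1-|f|^2-|g|^2\ge0$. For real $s>0$ we have $|\beta(t)|\le\frac12\int_0^te^{-s(t-t')}|\omega(t')|dt'$. Thus $\|\beta\|_2\le\|\omega\|_2/(2s)$, which gives $|1-\alpha(T)|\le E/(2s)$. The same bound gives $\beta(T)=o(s^{-1/2})$ as $s\to\infty$. The terms of $v$ linear in $\beta/\alpha$ cancel, so in this limit
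\begin{equation}\label{vinf}
v(s)=-\ln|\alpha(T)|^2+O(|\beta(T)|^2)\le E/s+o(1/s).
\end{equation}
Since $f$ and $g$ are bounded and analytic in the right half-plane, $v$ dominates its Poisson integral:
\[
v(\sigma+y)\ge\frac1\pi\int\frac{y}{y^2+x^2}\,v(\sigma+ix)\,dx,\qquad y>0.
\]
Multiply by $y$ and let $y\to\infty$. \hfill$\square$

\medskip
The second lemma is the known synthesis of rational responses \cite{RourkeMorris}, a continuous form of the Shinnar--Le Roux recursion \cite{Pauly}. We prove the version that we need. A rational function will be called outer if it has no zeros or poles at finite points with $\re s\ge0$. The logarithm of its modulus is then the Poisson integral of its values on the imaginary axis.

\medskip\noindent\textbf{Lemma 2.} \textit{Let $\alpha,\beta$ be rational functions with no poles and no common zeros in $\re s\ge0$. Suppose that $|\alpha|^2+|\beta|^2=1$ on the imaginary axis and $(\alpha,\beta)(\infty)=(1,0)$. Then there are pulses of energy at most $\lim_{s\to+\infty}s\ln|\alpha(s)|^{-2}$ whose final spinors converge to $(\alpha,\beta)^T$ uniformly in $\re s\ge0$.}

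\smallskip\noindent\textit{Proof.} Write $(\alpha,\beta)=(P_0,Q_0)/D$, where $D$ is monic of degree $n$ with zeros in $\re s<0$. Then $P_0$ is monic of degree $n$ and $\deg Q_0<n$. Solve backward from $t=0$ the system
\[
\dot P=-\bar\omega Q/2,\qquad\dot Q=-sQ+\omega P/2,
\]
where $\omega$ is twice the coefficient of $s^{n-1}$ in $Q$. This choice keeps $P$ monic of degree $n$ and $\deg Q<n$. On the imaginary axis $|P|^2+|Q|^2=|D|^2$ is conserved. So the coefficients stay bounded, and the solution exists for all $t\le0$.

For $\re s>0$, the bounded quantity $|P|^2+|Q|^2$ has derivative $-2(\re s)|Q|^2$. Hence $Q(s)$ is square integrable in time and has bounded derivative, so $Q\to0$ as $t\to-\infty$. Any limit point of $P$ is monic and has modulus $|D|$ on the axis. In $\re s>0$ its squared modulus is at least $|P_0|^2+|Q_0|^2>0$. It must therefore be $D$.

Thus $(P,Q)/D$ solves $\dot\psi=G\psi$ and tends to $(1,0)$ as $t\to-\infty$, uniformly in $\re s\ge0$. By contractivity, the restrictions of $\omega$ to $[-T,0]$ have the required final spinors as $T\to\infty$. The coefficient of $s^{n-1}$ in $P$ has derivative $-|\omega|^2/4$, so $\alpha=1-(4s)^{-1}\int_{-\infty}^0|\omega|^2dt+O(s^{-2})$. This gives the energy. \hfill$\square$

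\medskip\noindent\textit{Proof of the lower bound in Theorem 1(a).} We have $v\ge d^2\ln|g|^{-2}-\ln2$. Lemma 1 with $\sigma=R_2$ and (\ref{sandwich}) then give $E\ge(2B/\pi)(d^2L-\ln2)=(1-o(1))E_B$.

For the other bound let $h=(1-|\bM|^2)/2$. From (\ref{bloch}), for any $\kappa$ and $\Delta$,
\[
\dot h=\ell-R_1h,\qquad \ell(\bM)=\left(R_2-\frac{R_1}{2}\right)|m|^2+\frac{R_1}{2}(1-z)^2\ge0.
\]
If $p\le\epsilon$, then $h(T)\le2\epsilon$, and so
\begin{equation}\label{budget}
\int_{t}^T\ell\,dt'\le2\epsilon e^{R_1(T-t)},\qquad h(t)\le2\epsilon e^{R_1(T-t)}\qquad(t\le T).
\end{equation}
If $R_1=0$, take $t_0=0$. Otherwise (\ref{budget}) provides $t_0\in[T-\sqrt\epsilon/R_1,T]$ with $(1-z(t_0))^2=O(\sqrt\epsilon)$. Now $-\dot z\le|\omega||m|$, and $|m|^2\le1-z^2$ implies $\phi(z)|m|\le\sqrt\ell$. Therefore
\[
\int_{z(T)}^{z(t_0)}\phi\,dz\le\int_{t_0}^T|\omega|\sqrt\ell\,dt\le\left(4E\epsilon e^{\sqrt\epsilon}\right)^{1/2}.
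\]
As $z(t_0)\to1$, $z(T)\to\cos\theta$ and $\phi^2\le2R_2/(1+z)$, we obtain $E\ge(1-o(1))E_R$. \hfill$\square$

\medskip\noindent\textit{Proof of the lower bound in Theorem 1(c).} Put $\tau=e^{1/L}\epsilon/R$ and $a=(1-c)/\tau$. If $B=0$ or $B>a/\sqrt L$, one of $E_B,E_R$ is negligible and (a) suffices. So let $0<B\le a/\sqrt L$. By (\ref{equal}),
\[
\int_0^{1/(RL)}|g_t(i\Delta)|^2dt\le\tau\qquad(|\Delta|\le B).
\]
For some $t\le1/(RL)$, the average of $|g_t(i\Delta)|^2$ over the band is therefore at most $2L\epsilon$. We keep only this final segment, which does not increase the energy, and let $f,g,v$ refer to it. Choose $\Delta_0$ in the band with $|g(i\Delta_0)|^2\le2L\epsilon$.

Let $\chi$ solve $\dot\chi=G\chi$ with $s=i\Delta_0$ and final value $(c,d)^T$. By unitarity $|\chi_2(T-t')|=|g_{t'}(i\Delta_0)|$. So $\int|\chi_2|^2dt\le\tau$ on the segment, and $|\chi_1|\ge1-2L\epsilon$ at its start. Let $\psi$ be the spinor of the segment at $s=\sigma+i\Delta_0$, with $\sigma=\sqrt\epsilon/\tau$, and let $y=1-|f(s)|$. We have
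\[
\frac{d}{dt}\chi^*\psi=-\sigma\bar\chi_2\beta,\qquad 2\sigma\int|\beta|^2dt\le1-|f(s)|^2\le2y.
\]
The Cauchy--Schwarz inequality gives $y\le2L\epsilon+\sqrt{\sigma\tau y}$, hence $y\le\sigma\tau+4L\epsilon=(1+o(1))\sigma\tau$. Since $\ln|f|^{-2}$ dominates its Poisson integral,
\begin{equation}\label{delay}
\frac1\pi\int k(x)\ln|f(ix)|^{-2}dx\le(2+o(1))a^2\tau,\qquad k(x)=\frac{a^2}{\sigma^2+(x-\Delta_0)^2}.
\end{equation}

On the axis $|f|^2=1-|g|^2$, and $v+k\ln|f|^{-2}$ is smallest when $|g|^2=d^2/(1+k)$. The minimum is
\[
\Phi(k)=\int_0^k\ln\frac{1+k'}{c^2+k'}\,dk'.
\]
Integration by parts gives
\begin{equation}\label{integral}
\frac1\pi\int_{\mathbb R}\Phi(x^{-2})\,dx=\frac2\pi\int_{\mathbb R}\ln\left(\frac{1+x^2}{1+c^2x^2}\right)\frac{dx}{x^2}=4(1-c).
\end{equation}
Adding (\ref{delay}) to the inequality of Lemma 1 on the imaginary axis, we find
\[
E+(2+o(1))a^2\tau\ge\frac1\pi\int_{-B}^Bv(ix)\,dx+\frac1\pi\int_{|x|>B}\Phi(k(x))\,dx.
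\]
By Jensen's inequality, the first term on the right is at least $(2B/\pi)[-d^2\ln(2L\epsilon)-\ln2]=(1-o(1))E_B$. Since $B/a$ and $\sigma/a$ tend to zero, Fatou's lemma and (\ref{integral}) bound the second below by $(4-o(1))(1-c)a$. Finally, $4(1-c)a-2a^2\tau=2(1-c)^2/\tau\sim E_R$. \hfill$\square$

\medskip\noindent\textit{Proof of the upper bounds in Theorem 1(a) and (c).} Fix a small $\gamma>0$, on which the error terms may depend, and let $\gamma\to0$ at the end. Put $\lambda=2$ for (a), $\lambda=1$ for (c), and
\[
a_0=\lambda(1+\gamma)(1-c)R_2/\epsilon,\qquad a=\max(a_0,B\sqrt L).
\]
If $B<a/L^2$, enlarge $B$ to $a/L^2$. This enlargement and the passage from $a_0$ to $a$ change $E_B+2(1-c)a_0$ only by a factor $1+o(1)$. We now have $a/L^2\le B\le a/\sqrt L$.

Let $B'=(1+\gamma)B$ and $\eta=\epsilon/L$. By spectral factorization, define outer functions $H$ and $f$, with $H(\infty)=1$ and $f(\infty)=c$, and a function $g$, through
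\begin{equation}\label{design}
|H(ix)|^2=\frac{\eta+(x/B')^{2n}}{1+(x/B')^{2n}},\qquad g(s)=d\,\frac{s}{s+a}H(s),\qquad|f(ix)|^2=1-|g(ix)|^2.
\end{equation}
Lemma 2 applies to $\alpha=cf+dg$, $\beta=df-cg$. If $H$ were $1$, then $f$ would be $f_0=(cs+a)/(s+a)$. Since $|H|\le1$, we have $|f|\ge|f_0|$ on the axis, and hence in the right half-plane. The expansion of $v$ in (\ref{vinf}) then bounds the energy by
\begin{equation}\label{designenergy}
\lim_{s\to+\infty}sv(s)\le2(1-c)a+\frac{d^2}{\pi}\int\ln|H(ix)|^{-2}dx\ \xrightarrow{\ n\to\infty\ }\ 2(1-c)a+\frac{2d^2}{\pi}B'\ln\frac1\eta.
\end{equation}
In both cases this is the claimed energy, up to a factor $1+\gamma+o(1)$.

It remains to check the error. As $n\to\infty$, $|H(ix)|^2$ tends to $\eta$ for $|x|<B'$ and to $1$ for $|x|>B'$. Evaluate the Poisson integrals of $\ln|f|$ and $\ln|H|$ at $s=R_2+i\Delta$, $|\Delta|\le B$. For $n$ large enough, depending on the other parameters, we get
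\begin{eqnarray}
1-|f(s)|^2&\le&2\eta+\frac{R_2}{\pi}\int_{|x|>B'}\frac{\ln|f_0(ix)|^{-2}}{(|x|-B)^2}\,dx\le\frac{2\epsilon}{\lambda(1+\gamma)}+o(\epsilon),\label{fbound}\\
|g(s)|^2&\le&\eta^{\,1-R_2/(\gamma B)}=o(\epsilon).\label{gbound}
\end{eqnarray}
The integral in (\ref{fbound}) is $(2\pi+o(1))(1-c)/a$ by (\ref{integral}) and dominated convergence, because $B/a\to0$ and $|x|-B\ge\gamma|x|/(1+\gamma)$. In (\ref{gbound}) we used $R_2/B=O(\epsilon L^2)$. The final bounds in both lines persist for sufficiently long pulses from Lemma 2. For $\lambda=2$, (\ref{sandwich}) gives $p\le\epsilon/(1+\gamma)+o(\epsilon)$, which proves (\ref{thm1a}).

Now let $R_1=R_2=R$ and $\lambda=1$. The matrix $\rho-\psi\psi^*$ has the nondecreasing trace $j(t)=1-|\psi(t)|^2$. Its Bloch vector $\mathbf W$ starts at zero and obeys (\ref{bloch}), with the constant term $R$ replaced by $Rj(t)$. As in (\ref{equal}),
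\[
\bn\cdot\mathbf W(T)=R\int_0^Te^{-Rt}j(T-t)\left(1-2|g_t(i\Delta)|^2\right)dt\ge-2j(T)p.
\]
Hence $p=|g(s)|^2+[j(T)-\bn\cdot\mathbf W(T)]/2\le|g(s)|^2+j(T)/2+j(T)p$. Since $j(T)\le1-|f(s)|^2$, we again obtain $p\le\epsilon/(1+\gamma)+o(\epsilon)$. This completes (c).

Lastly, let $R_1=0$. For $\theta=\pi/2$, the bracket in (\ref{thm1a}) already equals $E_B+(24-16\sqrt2)E_R$. For $\theta=\pi$, take the above $\pi/2$ pulse $\omega(t)$ for error $\epsilon/2$ and follow it by $\bar\omega(T-t)$. If $U$ is the propagator of (\ref{bloch}) for the first half, that of the second is $\Sigma U^T\Sigma$, with $\Sigma=\mathrm{diag}(1,-1,-1)$. The final value of $z$ is therefore $-M_x^2+M_y^2+M_z^2$, where $\bM=U\ez$. At the midpoint $\rho=\psi\psi^*+O(\epsilon)$, so (\ref{gbound}) gives $M_y^2+M_z^2=o(\epsilon)$. The final error is thus at most $\epsilon/(1+\gamma)+o(\epsilon)$. The energy doubles, which gives the stated constant. \hfill$\square$

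\medskip\noindent\textit{Proof of Theorem 1(b).} By (a), only the upper bound for $E_B/E_R\to0$ remains. We take a nearly optimal pulse for one spin, and make it broadband by placing a weak preparatory pulse before it.

It suffices to consider a sequence $\epsilon\to0$ along which $R_1/R_2$ converges. Choose the unit of time so that $R_2=\epsilon$; then $BL\to0$. On the unit sphere, $\ell/\epsilon$ converges uniformly to a function $\ell_*(\vartheta)$ of the polar angle, and $E_R\to\frac14(\int_0^\theta\sqrt{\ell_*}\,d\vartheta)^2$. Fix $\gamma>0$ and let $I_\gamma=\int_0^\theta\sqrt{\ell_*+\gamma}\,d\vartheta$. The main pulse is the real pulse
\[
\omega=\dot\vartheta=\tfrac12I_\gamma\sqrt{\ell_*(\vartheta)+\gamma},\qquad0\le\vartheta\le\theta.
\]
It has finite duration, energy $I_\gamma^2/4$, and $\int\ell_*\,dt<2$. It does not depend on $\epsilon$, and in this proof the constants may depend on it. Let $\chi(s)$ be the initial spinor that it carries to $(c,d)^T$. The ratio $r=\chi_2/\chi_1$ is analytic near $s=0$, and $r(0)=0$.

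Put $\Omega=4(B+\epsilon)$, $n=\lceil L\rceil$ and $\mu=n\Omega$, so that $\mu\to0$. In the variable $w=s/(s+\Omega)$, expand $(1+s)r(s)=\sum_{j\ge1}F_jw^j$. The coefficient of $s^k$ on the left is at most $C^k$ in modulus, and $s=\Omega w/(1-w)$. Hence
\[
|F_j|\le\sum_{k=1}^j\binom{j-1}{k-1}(C\Omega)^k=C\Omega(1+C\Omega)^{j-1},
\]
which is $O(\Omega)$ for $j\le n$. Define
\begin{equation}\label{prefix}
F(w)=\sum_{j=1}^nF_jw^j,\qquad\tilde r(s)=\frac{F(w)}{1+s}.
\end{equation}
Let $\alpha$ be outer, with $\alpha(\infty)=1$ and $|\alpha|^{-2}=1+|\tilde r|^2$ on the axis, and let $\beta=\tilde r\alpha$. The preparatory pulse is obtained from Lemma 2. Since $|w|\le1$ on the axis, $F=O(\mu)$ there, and the energy of this pulse is at most $\pi^{-1}\int|\tilde r(ix)|^2dx=O(\mu^2)$.

Consider $s_0=R_2+i\Delta$ with $|\Delta|\le B$. The corresponding $w_0$ satisfies $|w_0|\le1/4$, so the omitted tail of the series is $O(3^{-n})$, and
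\begin{equation}\label{ratio}
\tilde r(s_0)=r(i\Delta)+O(\epsilon).
\end{equation}
Let $\langle\cdot\rangle$ denote the Poisson average at $s_0$, and $\psi=(\alpha,\beta)^T$. Concavity of the logarithm and $\langle\tilde r\rangle=\tilde r(s_0)$ give
\begin{eqnarray}
\ln|\psi(s_0)|^{-2}&=&\langle\ln(1+|\tilde r|^2)\rangle-\ln(1+|\tilde r(s_0)|^2)\nonumber\\
&\le&\langle|\tilde r-\tilde r(s_0)|^2\rangle=\frac{\epsilon}{\pi}\int\left|\frac{\tilde r(ix)-\tilde r(s_0)}{ix-s_0}\right|^2dx.\label{variance}
\end{eqnarray}
The difference quotient is
\[
\frac{1}{1+s}\left[\frac{\Omega}{s_0+\Omega}\,\frac{1}{s+\Omega}\,\frac{F(w)-F(w_0)}{w-w_0}-\tilde r(s_0)\right].
\]
The last fraction is a polynomial in $w$ with $n$ coefficients, each $O(\Omega)$. The functions $w^j/(s+\Omega)$ are the Laplace transforms of $e^{-\Omega t}L_j(\Omega t)$, with $L_j$ the Laguerre polynomials. These polynomials are orthonormal for the weight $e^{-t}$, and $e^{-2t}\le e^{-t}$. Plancherel's theorem therefore gives
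\[
\int\Big|\sum_jb_j\frac{w^j}{ix+\Omega}\Big|^2dx\le\frac{2\pi}{\Omega}\sum_j|b_j|^2
\]
for any coefficients $b_j$. So the integral in (\ref{variance}) is $O(\mu)$, and $1-|\psi(s_0)|^2=o(\epsilon)$.

Let $\mathbf Y(t)$ be the trajectory without relaxation, under the main pulse and at offset $\Delta$, that ends at $\bn$. Put $q=1-\mathbf Y\cdot\bM$. By (\ref{ratio}), the last estimate and $\rho\ge\psi\psi^*$, a sufficiently long preparatory pulse gives $q=o(\epsilon)$ at the start of the main pulse. During the main pulse $|\bM-\mathbf Y|^2\le2q$, so $\dot q=\ell(\mathbf Y)+O(\epsilon\sqrt q)$, and in particular $q=O(\epsilon)$. Since $B\to0$, $\mathbf Y$ tends uniformly to the resonant trajectory. Hence
\[
2p=q(T)=\epsilon\int\ell_*\,dt+o(\epsilon)<2\epsilon.
\]
The total energy is $I_\gamma^2/4+O(\mu^2)$. Letting $\gamma\to0$ completes the proof. \hfill$\square$

\medskip
We turn to rf inhomogeneity. The response is an entire function of $\kappa$. It can be small near $\kappa=1$ and not at $\kappa=0$ only if it grows quickly in the complex plane. The usual bound on this growth is the pulse area, which the energy does not control when the duration is free. We replace the area by $\int|\omega||m|\,dt$, which energy and relaxation loss control together.

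\medskip\noindent\textit{Proof of Theorem 2(a).} By Theorem 1(a), it is enough to show that $E\ge R_2N^2/(C\epsilon)$. Take $\Delta=0$ and units with $R_2=1$. Now $\langle\cdot\rangle$ denotes the average over $|\kappa-1|\le\delta$.

If $R_1=0$, take $t_0=0$. Otherwise (\ref{budget}) provides $t_0\in[T-1/R_1,T]$ with $\langle(1-z(t_0))^2\rangle=O(\epsilon)$. Since $|\bM-\ez|^2\le2(1-z)$, this gives $\langle|\bM(t_0)-\ez|\rangle=O(\epsilon^{1/4})$. Let $\mathbf X$ solve (\ref{bloch}) with $\mathbf X(t_0)=\ez$. In Cartesian components,
\[
\dot{\mathbf X}=[\kappa J(\omega)-A]\mathbf X+R_1\ez,\qquad A=\mathrm{diag}(1,1,R_1),
\]
where $J(\omega)$ is a real antisymmetric matrix, real-linear in $\omega$. The function $u(\kappa)=(1-\bn\cdot\mathbf X(T))/2$ is entire. For real $\kappa$, the distance between two solutions does not increase. Thus
\begin{equation}\label{usmall}
u(0)=d^2,\qquad\langle|u|\rangle=O(\epsilon^{1/4}).
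\end{equation}

From now on $(m,z)$ is the original trajectory with $\kappa=1$. By (\ref{budget}) and $R_1\le1$, on $[t_0,T]$ we have $|\bM|^2=1-O(\epsilon)$ and $\int|m|^2dt=O(\epsilon)$. Put $y=zm/|\bM|^2$. The derivative of $|\bM|^2$ is bounded independently of $\omega$, so (\ref{bloch}) gives
\[
y=O(|m|),\qquad\dot y=\omega+O(|m|+|\omega||m|^2).
\]
For complex $\kappa$ with $|\kappa-1|\le16$, write $\mathbf X=Z\mathbf V$ with $Z=e^{\kappa J(y)}$. Both $Z$ and $Z^{-1}$ are bounded, and
\begin{eqnarray*}
Z^{-1}J(\omega)Z&=&J(\omega)+O(|\omega||m|),\\
Z^{-1}\dot Z&=&\kappa J(\dot y)+O(|\omega||m|+|m|^2),\\
Z^{-1}AZ&=&A+\kappa[A,J(y)]+O(|m|^2).
\end{eqnarray*}
The term $\kappa J(\omega)$ cancels in the equation for $\mathbf V$, and we are left with
\[
\dot{\mathbf V}=\left[-A+K+O(|\omega||m|+|m|^2)\right]\mathbf V+O(R_1),\qquad K=O(|m|),\quad K_{zz}=0.
\]
Because $K_{zz}=0$, we have $|\mathbf V^*K\mathbf V|\le C|m||\mathbf V_\perp||\mathbf V|\le|\mathbf V_\perp|^2+C^2|m|^2|\mathbf V|^2$. The first term is absorbed by $\mathbf V^*A\mathbf V\ge|\mathbf V_\perp|^2$. Now apply Gronwall's inequality, with $R_1(T-t_0)\le1$ and $\int_{t_0}^T|\omega||m|\,dt=O(\sqrt{E\epsilon})$. The result is
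\begin{equation}\label{growth}
|u(\kappa)|\le\Lambda:=Ce^{C\sqrt{E\epsilon}}\qquad(|\kappa-1|\le16).
\end{equation}

Let $u_n$ be the Taylor polynomial of $u$ at $\kappa=1$ of degree less than $n$. By (\ref{growth}), $|u-u_n|\le2\Lambda(|\kappa-1|/16)^n$ for $|\kappa-1|\le1$. Expand $u_n$ in Legendre polynomials of $(\kappa-1)/\delta$. The one of degree $k$ has modulus at most $1$ on the interval and at most $(2/\delta)^k$ at $\kappa=0$. So $|u_n(0)|\le n^2(2/\delta)^n\langle|u_n|\rangle\le(8/\delta)^n\langle|u_n|\rangle$. Using (\ref{usmall}) and $8/\delta\le\delta^{-4}$, we get
\[
d^2\le4\Lambda2^{-n}+C\delta^{-4n}\epsilon^{1/4}.
\]
For $n=\lfloor L/(32\ln(1/\delta))\rfloor$ the last term is $O(\epsilon^{1/8})$. Hence $2^n\le C\Lambda$, that is, $N\le C(1+\sqrt{E\epsilon})$. Theorem 1(a) gives $E\epsilon\ge1/C$, and therefore $N^2\le CE\epsilon$. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem 2(b) and (c).} In the closed right half-plane, Duhamel's formula gives $|g(s)-g(s')|\le|s-s'|T$. Also $1-|\psi(T)|^2\le2R_2T$ at $s=R_2+i\Delta$. By (\ref{sandwich}), it follows that $p\le(3\sqrt\epsilon/8)^2+\epsilon/8<\epsilon$ whenever
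\begin{equation}\label{enough}
T\le\frac{\epsilon}{16R_2}\qquad\mbox{and}\qquad|g(i\Delta')|\le\frac{\sqrt\epsilon}{4}\quad\mbox{for some real $\Delta'$ with }|\Delta'-\Delta|\le\frac{R_2}{\sqrt\epsilon}.
\end{equation}

For (b) we use the composite pulse theorem of Low, Yoder and Chuang \cite{Low}, in the form of Theorems 3 and 5 of Ref.~\cite{Gilyen}. In our notation it reads as follows. Let $P,Q$ be real polynomials of degrees at most $k$ and $k-1$, with the parities of $k$ and $k-1$, such that $P^2+(1-x^2)Q^2\le1$ on $[-1,1]$. Then there are $k$ resonant pulses of equal flip angle $2\varphi$, with phases independent of $\varphi$, whose final spinor, after multiplication by a constant phase, has real part $(P(\cos\varphi),\sin\varphi\,Q(\cos\varphi))^T$.

We take $2\varphi=\kappa\pi/2$, $k=4n+2$ and
\[
P=c,\qquad\sin\varphi\,Q(\cos\varphi)=d\,S(\sin2\varphi),\qquad S(x)=\frac{\int_0^x(1-t^2)^ndt}{\int_0^1(1-t^2)^ndt}.
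\]
The hypotheses hold because $S$ is odd, of degree $2n+1$, and $|S|\le1$ on $[-1,1]$. The substitution $t^2=x^2+(1-x^2)t'^2$ shows that $1-S(x)\le(1-x^2)^{n+1}$ on $[0,1]$. Moreover $\cos^2(\kappa\pi/2)\le\delta$ for $|\kappa-1|\le\delta\le1/2$. Since $|f(0)|\ge c^2+d^2S(\sin2\varphi)$, we obtain $|g(0)|^2\le2\delta^{n+1}$. Thus (\ref{enough}) holds with $\Delta'=0$, $n=O(N)$ and $T=\epsilon/(16R_2)$. With rectangular pulses the energy is $(k\pi/2)^2/(2T)=O(R_2N^2/\epsilon)$.

For (c) we use adiabatic passage with constant amplitude and tangential frequency sweep \cite{Baum,Hardy}. With time measured from the center of the pulse, and real parameters $n,\Omega>0$, it is
\begin{equation}\label{tan}
\omega(t)=\Omega\exp\left[-in\ln\cos(\Omega t/n)\right],\qquad|t|<T/2,\quad T=\pi n/\Omega.
\end{equation}
We estimate its error by the standard deformation into complex time \cite{Joye}. Define $\xi\in\mathbb R$ by $\tanh\xi=\sin(\Omega t/n)$, and pass to the frame that follows the phase of $\omega$. Up to a scalar phase, (\ref{spinor}) with $s=i\Delta$ becomes
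\[
i\frac{d\psi}{d\xi}=\frac{nb}{2}(\sigma_z\cos\vartheta+\sigma_y\sin\vartheta)\psi,\qquad b\cos\vartheta=-\tanh\xi-\frac\Delta\Omega\,\mathrm{sech}\,\xi,\qquad b\sin\vartheta=\kappa\,\mathrm{sech}\,\xi,
\]
where $\sigma_y,\sigma_z$ are Pauli matrices. Here $b>0$, $b\to1$ as $\xi\to\pm\infty$, and $\vartheta$ runs from $0$ to $\pi$.

Let $|\Delta|\le\Omega$ and $|\kappa-1|\le1/2$. By compactness, there is a fixed strip around the real axis on which $b$ and $d\vartheta/d\xi$ are analytic, $1/C\le\re b\le|b|\le C$, and $|d\vartheta/d\xi|\le Ce^{-|\re\xi|}$. The map $\zeta=\int_0^\xi b\,d\xi'$ is bi-Lipschitz on this strip and preserves the real axis, so its image contains a fixed strip $|\mathrm{Im}\,\zeta|\le\nu$. With suitable phases, the amplitudes in the instantaneous eigenbasis obey
\[
\frac{da_1}{d\zeta}=\Gamma e^{in\zeta}a_2,\qquad\frac{da_2}{d\zeta}=-\Gamma e^{-in\zeta}a_1,\qquad\Gamma=\frac12\frac{d\vartheta}{d\zeta}.
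\]
They start from $(1,0)$, and $|g(i\Delta)|=|a_2(+\infty)|$. Each term of the Dyson series for $a_2(+\infty)$ contains one more factor $e^{-in\zeta}$ than $e^{in\zeta}$. Shifting all its integration variables by $-i\nu$ gives
\[
|g(i\Delta)|\le e^{-n\nu}\exp\int_{\mathbb R}|\Gamma(\zeta-i\nu)|\,d\zeta\le Ce^{-n\nu}.
\]
So (\ref{enough}) holds with $\Delta'=\Delta$, $n=O(L)$ and $\Omega=\max(B,16\pi nR_2/\epsilon)$. The energy is $\pi n\Omega/2=O(BL+R_2L^2/\epsilon)$. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem 3.} On resonance, the equation in $\xi$ above is the exactly solvable sech/tanh model \cite{Hioe,Baum}, for which
\[
|g(0)|=\frac{\left|\cos\left(\frac{\pi n}{2}\sqrt{\kappa^2-1}\right)\right|}{\cosh(\pi n/2)}.
\]
With $\pi n=L+\ln L$, this gives $|g(0)|^2=o(\epsilon)$ uniformly in $\kappa\ge1$. By (\ref{equal}), $p\le|g(0)|^2+R\int_0^T|g_t(0)|^2dt$. Let $U_t$ be the spinor propagator of the initial segment of length $t$. Since the pulse is symmetric in time, the final segment of length $t$ has propagator $\sigma_zU_t^{-1}\sigma_z$. The final segment of length $T-t$ has propagator $U_TU_t^{-1}$, and $U_T$ is antidiagonal up to $o(1)$. Hence $|g_t(0)|^2+|g_{T-t}(0)|^2=1+o(1)$, and $p\le(1+o(1))RT/2+o(\epsilon)$. A duration $T=(2-o(1))\epsilon/R$ is therefore admissible. The energy is then $(\pi n)^2/(2T)\sim RL^2/(4\epsilon)$.

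Conversely, take any admissible pulse. Let $(m,z)$ be its resonant trajectory without relaxation that ends at $-\ez$, so that $|g_t(0)|^2=(1-z(T-t))/2$. From $\dot m=\kappa\omega z$ and $|m|\le1$, the integral of $\omega z$ over any interval tends to zero as $\kappa\to\infty$. Every weak-$*$ limit point of $z$ thus vanishes almost everywhere on $\{\omega\neq0\}$. Put $t_1=1/(RL)$. By (\ref{equal}), the part of $[T-t_1,T]$ where $\omega\ne0$ has measure at most $2\epsilon e^{1/L}/R$. The area $\mathcal A=\int_{T-t_1}^T|\omega|\,dt$ therefore satisfies
\begin{equation}\label{area}
\mathcal A^2\le4E\epsilon e^{1/L}/R.
\end{equation}
The function $u(\kappa)=t_1^{-1}\int_0^{t_1}|g_t(0)|^2dt$ extends from real $\kappa$ to an even entire function, with $|u(\kappa)|\le e^{\mathcal A|\kappa|}$ and $u(0)=1$. By (\ref{equal}), $0\le u\le2L\epsilon$ for $\kappa\ge1$. So $u(\sqrt{1+w^2})$ is entire in $w$, of exponential type at most $\mathcal A$, and bounded by $2L\epsilon$ on the real axis. The Phragm\'en--Lindel\"of theorem at $w=i$ gives $1\le2L\epsilon e^{\mathcal A}$. Thus $\mathcal A\ge(1-o(1))L$, and (\ref{area}) completes the proof. \hfill$\square$

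\medskip
In summary, the two kinds of field inhomogeneity have different prices in the presence of relaxation. For small error, resonance offsets leave the energy of a single spin unchanged to leading order until the bandwidth is of order $R_2/(\epsilon L)$, and for $T_1=T_2$ the two costs simply add. For $T_2\le T_1$, a fixed spread of rf amplitudes multiplies the relaxation cost by a factor of order at least $L^2$, whatever the pulse. Several points remain open. We have not found the leading constant in Theorem 1 when $E_B$ and $E_R$ are comparable and $T_1\ne T_2$, nor the constant in Theorem 2. For $B>R_2/\sqrt\epsilon$, Theorem 2 also leaves open the order for $\theta<\pi$ and the dependence on small $\delta$.

\end{document}
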